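\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\DeclareMathOperator{\Per}{Per}

\title{\huge The multi-bubble theorem for the edge boundary on Poisson configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the multi-bubble problem for the edge boundary on the configuration space of a Poisson measure with finite diffuse intensity. For finitely or countably many cells and all attainable volumes, we compute the least perimeter and find every minimizer. A minimizer labels each configuration by the point of highest priority that it contains. The proof combines an entropy inequality for isotonic regression with the Harris inequality. For the inner surface measure of Houdr\'e and Privault, we also show that the isoperimetric sets of volume at most $1-e^{-1/4}$ are exactly the events that a fixed region is occupied.
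\end{abstract}

\noindent{\bf Key words:} Poisson measures, isoperimetry, minimal partitions, surface measures, isotonic regression, Harris inequality.\\
{\em Mathematics Subject Classification.} 60G55, 60E15, 49Q20, 60H07.

\section{Introduction}

The multi-bubble problem asks for the least amount of boundary needed to cut a space into cells of prescribed volumes. With two cells it is the isoperimetric problem. With more cells it is much harder, because isoperimetric sets do not fit together. The double bubble in $\mathbb R^3$ was determined in \cite{hmrr}, and Milman and Neeman \cite{mn} solved the problem for the Gaussian measure on $\mathbb R^n$ with at most $n+1$ cells.

On the configuration space of a Poisson measure, Houdr\'e and Privault \cite{hp} call two configurations neighbors when they differ by one point. They define the resulting boundaries and surface measures, extend the Gaussian type lower bound of Bobkov and G\"otze \cite{bg}, and estimate the isoperimetric constants. They do not identify any extremal set.

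Here we find the extremal partitions for the edge boundary, with any number of cells. Let $\pi$ be the Poisson measure with finite diffuse intensity $\sigma$ on a Polish space $X$. The perimeter of a partition $(A_j)$ of the configuration space is
$$
\Per (A_j)=(\pi\otimes\sigma)\big(\{(\omega,x):\ \omega \mbox{ and } \omega+\delta_x \mbox{ lie in different cells}\}\big).
$$
List the volumes of the cells as $a_1\geq a_2\geq\cdots$. Our main result, Th.~\ref{main}, is the inequality
\begin{equation}\label{intro}
\Per (A_j)\ \geq\ \sum_j a_j\log\frac1{a_1+\cdots+a_j},
\end{equation}
together with its equality cases. The bound is attained for every list of volumes that some partition has. All minimizers are built in the same way. One chooses disjoint regions $B_2,B_3,\ldots$ of $X$, and puts $\omega$ in $A_j$ when $j$ is the largest index for which $B_j$ is occupied, and in $A_1$ when none is. Thus smaller cells have higher priority. If the regions are consecutive intervals, the label only depends on the position of an extreme point, as in the min-hash method of \cite{broder}.

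For $q$ cells of equal volume the least perimeter is
$$
\frac1q\log\frac{q^q}{q!},
$$
which tends to $1$ as $q\to\infty$. Adding up the sharp isoperimetric inequalities of the individual cells gives less than $1/2$. For two monotone cells, \eqref{intro} follows from the Poisson limit of the biased edge-isoperimetric inequality on the discrete cube, see \cite{kk}, \cite{ekl}, and \cite{bem} for its form in reliability theory. We know of no earlier exact result for three or more cells under a Poisson measure.

We also consider the inner surface measure $\pi_s(\partial_{\rm in}A)$ of \cite{hp}, which is the Poisson analog of Talagrand's boundary functional \cite{tal}. In Th.~\ref{surf} we prove that every measurable set of volume $a\leq 1-e^{-1/4}=0.221\ldots$ satisfies
$$
\pi_s(\partial_{\rm in}A)\geq\frac{1-a}{\sqrt2}\log\frac1{1-a},
$$
with equality only for the sets $\{\omega(B)\geq1\}$. This second result is partial. The inequality fails at volume $3/4$ for large intensities, and we do not determine the minimizers above $1-e^{-1/4}$. On the uniform discrete cube, the corresponding sharp inequality, with subcubes as extremal sets, was obtained with computer assistance in \cite{dirx}, after \cite{kp} and \cite{bim}. Our two theorems give the exact value of the constant $h_1$ of \cite{hp}, and show that $0.429<h_2^\pm<0.491$ when $\sigma(X)>\log 2$.

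The proof of \eqref{intro} starts from an observation made in \cite{hp}: if points may only be added, then increasing sets have no boundary, and there is no isoperimetric inequality. We show that this forward boundary still controls, in a sharp way, the entropy of the best increasing approximation of a set. The cells of a partition cannot all be close to increasing, since by the Harris inequality increasing sets overlap. A rearrangement argument turns this obstruction into \eqref{intro}. The idea of comparing a one-way boundary with the distance to monotone functions comes from monotonicity testing, cf. \cite{gglrs}, \cite{kms}, \cite{fp}.

Sect.~\ref{s2} fixes the notation and describes the candidate partitions. The entropy inequality is proved in Sect.~\ref{s3}, and the multi-bubble theorem in Sect.~\ref{s4}. Sect.~\ref{s5}, which only relies on Sect.~\ref{s2}, deals with the surface measure. Isoperimetric constants are computed in Sect.~\ref{s6}. The appendix proves the classical facts on isotonic regression that we need.

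\section{Preliminaries}\label{s2}

Throughout, $X$ is a Polish space and $\sigma$ is a non-zero, finite, diffuse Borel measure on $X$. Let $\Omega$ be the set of finite sums of Dirac masses on $X$, including the empty configuration $0$. It carries the $\sigma$-algebra generated by the maps $\omega\mapsto\omega(B)$. Configurations with multiple points are allowed, and form a null set. For $\lambda>0$, the Poisson measure $\pi_\lambda$ with intensity $\lambda\sigma$ is given by
\begin{equation}\label{poisson}
E_\lambda[F]=e^{-\lambda\sigma(X)}\sum_{n\geq0}\frac{\lambda^n}{n!}\int_{X^n}F(\delta_{x_1}+\cdots+\delta_{x_n})\,\sigma(dx_1)\cdots\sigma(dx_n).
\end{equation}
The index is dropped when $\lambda=1$. All sets and functions below are measurable. A function $F$ is \emph{increasing} if $F(\omega+\delta_x)\geq F(\omega)$ for all $\omega$ and $x$, and \emph{decreasing} if $-F$ is increasing. The same words apply to sets through their indicators.

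We use three standard facts, cf. \cite{lp}. The first is the Mecke identity
\begin{equation}\label{mecke}
E\Big[\int_Xu(x,\omega)\,\omega(dx)\Big]=E\Big[\int_Xu(x,\omega+\delta_x)\,\sigma(dx)\Big],\qquad u\geq0 .
\end{equation}
The second is the Margulis--Russo identity
\begin{equation}\label{russo}
\frac{\partial}{\partial\lambda}E_\lambda[F]=\int_XE_\lambda[F(\omega+\delta_x)-F(\omega)]\,\sigma(dx).
\end{equation}
It follows by differentiating \eqref{poisson}, whenever $|F|\leq C(1+\omega(X))$. The third is the Harris inequality (\cite{harris}, and Th.~20.4 of \cite{lp}): two bounded increasing functions have a non-negative covariance. By iteration, any finite or countable family of decreasing functions $H_j:\Omega\to[0,1]$ satisfies
\begin{equation}\label{harris}
E\Big[\prod_jH_j\Big]\geq\prod_jE[H_j].
\end{equation}

The forward, backward and symmetrized kernels of \cite{hp} are
$$
K^+(\omega,A)=\int_X1_A(\omega+\delta_x)\,\sigma(dx),\qquad
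K^-(A,\omega)=\int_X1_A(\omega-\delta_x)\,\omega(dx),
$$
and $\bar K(\omega,A)=(K^+(\omega,A)+K^-(A,\omega))/2$. For $f:\Omega\to[0,1]$ we set
$$
D_x^+f(\omega)=(f(\omega)-f(\omega+\delta_x))^+,\qquad
{\cal E}^+(f)=E\Big[\int_XD_x^+f\,\sigma(dx)\Big].
$$
We call ${\cal E}^+(1_A)=\int_AK^+(\omega,A^c)\,\pi(d\omega)$ the \emph{forward boundary} of $A$. By \eqref{mecke}, it does not change when $A$ is modified on a null set.

\begin{definition}
A partition is a finite or countable family $(A_j)_{j\geq1}$ of disjoint sets with union $\Omega$ and with volumes $a_j=\pi(A_j)>0$, numbered so that $a_1\geq a_2\geq\cdots$. Its perimeter is
$$
\Per(A_j)=\sum_j\int_{A_j}\bar K(\omega,A_j^c)\,\pi(d\omega).
$$
\end{definition}

By \eqref{mecke}, the kernels $K^+$ and $K^-$ contribute equally to this sum. Hence
\begin{equation}\label{per}
\Per(A_j)=\sum_j{\cal E}^+(1_{A_j}),
\end{equation}
which is the expression used in the introduction. The perimeter is also the mean number of points of $\omega$ whose deletion moves $\omega$ to another cell. Put $r_0=0$, $r_j=a_1+\cdots+a_j$, and
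\begin{equation}\label{J}
{\cal J}(a)=\sum_{j\geq1}a_j\log\frac1{r_j}=\sum_{j\geq2}r_{j-1}\log\frac{r_j}{r_{j-1}} .
\end{equation}
The two sums agree because $\log(1/r_j)=\sum_{i>j}\log(r_i/r_{i-1})$. The second one shows that ${\cal J}(a)\leq1$.

\begin{definition}
Let $(B_j)_{j\geq2}$ be disjoint Borel subsets of $X$ with $\sigma(B_j)=\log(r_j/r_{j-1})$. The associated priority partition is defined by
$$
A_1\cup\cdots\cup A_j=\{\omega:\ \omega(B_i)=0\mbox{ for all }i>j\},\qquad j\geq1 .
$$
\end{definition}

\begin{prop}\label{exist}
A partition with volumes $(a_j)$ exists if and only if $a_1\geq e^{-\sigma(X)}$. In that case priority partitions exist. They have volumes $(a_j)$ and perimeter ${\cal J}(a)$.
\end{prop}

\begin{proof}
The cell containing the empty configuration has volume at least $e^{-\sigma(X)}$. Conversely, the sets $B_j$ require a total mass $\log(1/a_1)$. Since $\sigma$ is diffuse, they can be chosen as soon as this is at most $\sigma(X)$. The set $\bigcup_{i>j}B_i$ has mass $\log(1/r_j)$. Therefore $\pi(A_1\cup\cdots\cup A_j)=r_j$, and $K^+(\omega,A_j^c)=\log(1/r_j)$ on $A_j$.
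\end{proof}

\section{An entropy inequality for the forward boundary}\label{s3}

Let $\eta(t)=t\log(1/t)$ on $[0,1]$. We use the convention $0\log0=0$. The next lemma holds on $(\Omega,\pi)$, and also on a cube $\{0,1\}^n$ with its usual order and a product measure. It is classical, cf. \cite{bbbb}, and is proved in the appendix.

\begin{lemma}\label{iso}
Let $f,\tilde f$ take values in $[0,1]$. Among bounded increasing functions there is an a.s. unique one, the isotonic regression $\Pi f$, which is closest to $f$ in $L^2$. It can be chosen with values in $[0,1]$, and the following hold.
\begin{description}
\item{a)} $E[f\mid\Pi f]=\Pi f$.
\item{b)} $E[(\Pi f-\Pi\tilde f)^+]\leq E[(f-\tilde f)^+]$.
\item{c)} The infimum $M(f)$ of $E[G-f\log G]$ over increasing $G$ with values in $[0,1]$ is attained at $\Pi f$, and $M(f)=E[f]+E[\eta(\Pi f)]$.
\end{description}
\end{lemma}

We first bound $M(f)$ on the cube. For $b\in\{0,1\}^n$, let $b^{i,0}$ and $b^{i,1}$ be obtained from $b$ by setting its $i$-th coordinate to $0$ and to $1$.

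\begin{lemma}\label{cube}
Let $b_1,\ldots,b_n$ be independent bits with $P(b_i=1)=p_i$. For $f:\{0,1\}^n\to[0,1]$,
$$
M(f)\leq E[f]+E[\eta(f)]+\sum_{i=1}^np_iE\big[(f(b^{i,0})-f(b^{i,1}))^+\big].
$$
\end{lemma}

\begin{proof}
For $n=0$ there is equality. For $n\geq1$, let $f_0,f_1$ be the restrictions of $f$ to $\{b_n=0\}$ and $\{b_n=1\}$, and let $g_0,g_1$ be their isotonic regressions on $\{0,1\}^{n-1}$. The function $G$ equal to $g_0$ on $\{b_n=0\}$ and to $\max(g_0,g_1)$ on $\{b_n=1\}$ is increasing. On $\{b_n=1\}$ we have
$$
G-f\log G\leq g_1-f_1\log g_1+(g_0-g_1)^+ .
$$
Parts b) and c) of Lemma~\ref{iso} now give
$$
M(f)\leq(1-p_n)M(f_0)+p_nM(f_1)+p_nE[(f_0-f_1)^+].
$$
It remains to apply the induction hypothesis to $f_0$ and $f_1$.
\end{proof}

\begin{prop}\label{entropy}
For every $f:\Omega\to[0,1]$,
\begin{equation}\label{ent}
E[\eta(\Pi f)]\leq E[\eta(f)]+{\cal E}^+(f).
\end{equation}
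\end{prop}

\begin{proof}
Choose a refining sequence $({\cal P}_n)$ of finite Borel partitions of $X$ that generates the Borel sets and satisfies $\varepsilon_n:=\sum_{C\in{\cal P}_n}\sigma(C)^2\to0$. Cells of zero mass are ignored below. Write ${\cal P}_n=\{C_i\}$, and let ${\cal F}_n$ be generated by the independent bits $b_i=1_{\{\omega(C_i)\geq1\}}$. These $\sigma$-algebras increase with $n$. Outside an event of probability at most $\varepsilon_n$, no $C_i$ contains two points. So the ${\cal F}_n$ together determine all counts $\omega(C)$, $C\in\bigcup_n{\cal P}_n$, up to null sets. It follows that $f_n=E[f\mid{\cal F}_n]$ converges a.s. to $f$.

We view $f_n$ as a function of the bits. Let $\omega^i$ be the restriction of $\omega$ to $X\setminus C_i$. Let $\xi$ be an independent Poisson configuration on $C_i$, conditioned to be non-empty. We apply Jensen's inequality, and then separate the case where $\xi$ has exactly one point:
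\begin{align*}
p_iE\big[(f_n(b^{i,0})-f_n(b^{i,1}))^+\big]
&\leq p_iE\big[(f(\omega^i)-f(\omega^i+\xi))^+\big]\\
&\leq e^{-\sigma(C_i)}E\Big[\int_{C_i}D_x^+f(\omega^i)\,\sigma(dx)\Big]+\sigma(C_i)^2\\
&=E\Big[1_{\{\omega(C_i)=0\}}\int_{C_i}D_x^+f\,\sigma(dx)\Big]+\sigma(C_i)^2 .
\end{align*}
The sum over $i$ is at most ${\cal E}^+(f)+\varepsilon_n$. An increasing function $G$ of the bits is increasing on $\Omega$, and $E[f\log G]=E[f_n\log G]$. Lemma~\ref{cube} therefore yields
$$
M(f)\leq E[f]+E[\eta(f_n)]+{\cal E}^+(f)+\varepsilon_n .
$$
We conclude by letting $n\to\infty$ and using Lemma~\ref{iso} c).
\end{proof}

For decreasing sets, \eqref{ent} reduces to the edge-isoperimetric inequality recalled in the introduction. We need its equality case.

\begin{prop}\label{void}
If $V$ is a decreasing set, then ${\cal E}^+(1_V)\geq\eta(\pi(V))$. If equality holds and $\pi(V)>0$, then $V=\{\omega(B)=0\}$ a.s. for some Borel set $B$.
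\end{prop}

\begin{proof}
By the Harris inequality, $1_V$ has a non-positive covariance with every bounded increasing function. Hence $\Pi1_V$ is the constant $\pi(V)$, and the first claim is \eqref{ent}.

Let $V_x=\{\omega:\omega+\delta_x\in V\}$, which is a decreasing subset of $V$. Put $u(\lambda)=\pi_\lambda(V)$ and $u_x(\lambda)=\pi_\lambda(V_x)$. By \eqref{russo}, $u'=\int_X(u_x-u)\,\sigma(dx)$. The first claim for the intensity $\lambda\sigma$ thus reads
$$
-\lambda u'(\lambda)-\eta(u(\lambda))\geq0,\qquad\lambda>0,
$$
and the same holds for each $u_x$. Suppose that the left side vanishes at $\lambda=1$. Then so does its derivative, and at $\lambda=1$ we get
\begin{align*}
0=-u''+u'\log u&=\int_X\big(-u_x'+u'+(u_x-u)\log u\big)\,\sigma(dx)\\
&\geq\int_X\big(\eta(u_x)-\eta(u)+(u_x-u)\log u\big)\,\sigma(dx)
=\int_Xu_x\log\frac u{u_x}\,\sigma(dx).
\end{align*}
As $u_x\leq u$, this forces $u_x\in\{0,u\}$ for $\sigma$-a.e. $x$. Let $B=\{x:u_x=0\}$. Then $\eta(u)=-u'=u\sigma(B)$, so $u=e^{-\sigma(B)}$. By \eqref{mecke}, $E[1_V\,\omega(B)]=\int_Bu_x\,\sigma(dx)=0$. So $V$ is a.s. contained in $\{\omega(B)=0\}$, which has the same volume.
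\end{proof}

\section{Minimal partitions}\label{s4}

\begin{theorem}\label{main}
Every finite or countable partition of $(\Omega,\pi)$ with volumes $a_1\geq a_2\geq\cdots$ satisfies
$$
\Per(A_j)\geq{\cal J}(a).
$$
Equality holds if and only if it is a priority partition, up to null sets and to a permutation of cells of equal volume.
\end{theorem}

Let $g_j=\Pi1_{A_j}$. By \eqref{per} and Prop.~\ref{entropy},
\begin{equation}\label{step1}
\Per(A_j)\geq\sum_jE[\eta(g_j)] .
\end{equation}
The right side only involves the laws of the $g_j$, which we encode as follows. Let $g_j^*:(0,1)\to[0,1]$ be the non-decreasing quantile function of $g_j$. The map $\rho\mapsto\int_0^\rho g_j^*$ is a convex increasing bijection from $[\pi(g_j=0),1]$ onto $[0,a_j]$. Denote its inverse by $\varphi_j$. Then $\varphi_j$ is continuous, concave and non-negative, with $\varphi_j(a_j)=1$, and its right derivative satisfies $\varphi_j'\geq1$. The substitution $w=\int_0^\rho g_j^*$ gives
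\begin{equation}\label{step2}
E[\eta(g_j)]=\int_0^{a_j}\log\varphi_j'(w)\,dw .
\end{equation}
The Harris inequality ties these functions together.

\begin{lemma}\label{product}
For every choice of $w_j\in[0,a_j]$,
\begin{equation}\label{prod}
\prod_j\varphi_j(w_j)\leq\sum_jw_j .
\end{equation}
\end{lemma}

\begin{proof}
Choose $t_j,\theta_j\in[0,1]$ such that
$$
H_j=1_{\{g_j<t_j\}}+\theta_j1_{\{g_j=t_j\}}
$$
has mean $\varphi_j(w_j)$. The function $H_j$ is decreasing on $\Omega$. By Lemma~\ref{iso} a),
$$
E[1_{A_j}H_j]=E[g_jH_j]=\int_0^{\varphi_j(w_j)}g_j^*=w_j .
$$
Since the cells cover $\Omega$, we have $\prod_jH_j\leq\sum_j1_{A_j}H_j$. Take expectations and apply \eqref{harris}.
\end{proof}

The next lemma uses only \eqref{prod} and the properties of $\varphi_j$ listed above.

\begin{lemma}\label{rearr}
We have
$$
\sum_j\int_0^{a_j}\log\varphi_j'(w)\,dw\geq{\cal J}(a).
$$
If equality holds, then $\varphi_j(w)=(r_{j-1}+w)/r_j$ for all $j$, after a permutation of indices with equal $a_j$.
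\end{lemma}

\begin{proof}
Let $T=\{(j,w):0<w<a_j\}$, with Lebesgue measure on each interval. This is a probability space. On $T$ define
$$
\ell(j,w)=\frac{\varphi_j'(w)}{\varphi_j(w)},\qquad z(j,w)=\frac1{\ell(j,w)}-w .
$$
Concavity gives $\varphi_j(w)\geq w\varphi_j'(w)$. Thus $z\geq0$, and both $w\ell$ and $z\ell=1-w\ell$ lie in $[0,1]$. For $w<\tilde w$, concavity also gives
$$
\frac{\varphi_j(\tilde w)}{\varphi_j'(\tilde w)}\geq\frac{\varphi_j(w)}{\varphi_j'(\tilde w)}+\tilde w-w\geq\frac{\varphi_j(w)}{\varphi_j'(w)}+\tilde w-w,
$$
so $z$ is non-decreasing on each interval. Since $\log\varphi_j(w)=-\int_w^{a_j}\ell(j,\cdot)$, Fubini's theorem shows that
\begin{equation}\label{cost}
\sum_j\int_0^{a_j}\log\varphi_j'=\int_T(\log\ell-w\ell).
\end{equation}

\medskip\noindent{\em Step 1: merging the intervals.}
Order $T$ lexicographically by $(z,j,w)$, and let $r(j,w)$ be the measure of the set of predecessors of $(j,w)$. This is the probability integral transform of $z$, with ties broken by $(j,w)$. Hence $r$ is uniformly distributed on $(0,1)$. On each interval, $r$ increases with $w$ and $r\geq w$. For $u\in[0,1]$, the set $\{r\leq u\}$ therefore meets the $j$-th interval in an initial segment. Call its length $w_j(u)$, so that $\sum_jw_j(u)=u$. By \eqref{prod},
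$$
\int_{\{r>u\}}\ell=-\sum_j\log\varphi_j(w_j(u))\geq\log\frac1u=\int_{\{r>u\}}\frac1r .
$$
Up to a null set, every set $\{z>v\}$, $v\geq0$, has the form $\{r>u\}$. Integrating over $v$ we obtain
\begin{equation}\label{major}
\int_T\frac zr\leq\int_Tz\ell\leq1 .
\end{equation}
The definition of $z$ gives the identity
$$
\log\ell-w\ell=\log\frac1r-\frac wr+z\Big(\ell-\frac1r\Big)+\Big(\log(r\ell)-1+\frac1{r\ell}\Big).
$$
The last term is non-negative, and vanishes only where $\ell=1/r$. Using \eqref{major} we get
\begin{equation}\label{first}
\int_T(\log\ell-w\ell)\geq1-\int_T\frac wr ,
\end{equation}
and equality requires $\ell=1/r$ a.e.

\medskip\noindent{\em Step 2: the best way to merge.}
From $1/r=1+\int_r^1u^{-2}du$ we find
\begin{equation}\label{squares}
\int_T\frac wr=\frac12\sum_ja_j^2+\frac12\int_0^1\sum_jw_j(u)^2\,\frac{du}{u^2}.
\end{equation}
Compare this with the choice $r^*(j,w)=r_{j-1}+w$, which places the intervals one after the other, the longest first. Its initial segments have lengths $w_j^*(u)=\min(a_j,(u-r_{j-1})^+)$, and \eqref{squares} holds for it too.

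Fix $u$, and let $v_1\geq v_2\geq\cdots$ be the non-increasing rearrangement of $(w_j(u))$. For every $k$,
$$
v_1+\cdots+v_k\leq\min(u,r_k)=w_1^*+\cdots+w_k^* .
$$
Summation by parts gives $\sum_jv_j(w_j^*-v_j)\geq0$, and therefore
\begin{equation}\label{greedy}
\sum_j(w_j^*)^2-\sum_jv_j^2\geq\sum_j(w_j^*-v_j)^2\geq0 .
\end{equation}
By \eqref{squares}, \eqref{greedy} and \eqref{J},
$$
\int_T\frac wr\leq\sum_j\int_0^{a_j}\frac{w\,dw}{r_{j-1}+w}=1-{\cal J}(a).
$$
With \eqref{cost} and \eqref{first}, this proves the inequality.

\medskip\noindent{\em Step 3: equality.}
The $w_j$ are non-decreasing with sum $u$, so the left side of \eqref{greedy} is continuous in $u$. In the equality case it vanishes for every $u$. At $u=r_k$, exactly $k$ of the numbers $w_j(u)$ are then non-zero. Their sum is $r_k$, which is the largest possible total length of $k$ intervals. So $\{r\leq r_k\}$ consists of $k$ whole intervals. These sets increase with $k$, and the interval added at stage $k$ has length $a_k$. After permuting indices with equal $a_j$ we thus have $r=r^*$. Finally, $\ell=1/r$ a.e. and $\varphi_j(a_j)=1$ give $\varphi_j(w)=(r_{j-1}+w)/r_j$.
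\end{proof}

\begin{proof}[Proof of Th.~\ref{main}]
The inequality follows from \eqref{step1}, \eqref{step2} and Lemma~\ref{rearr}. Priority partitions attain it by Prop.~\ref{exist}.

Assume that $\Per(A_j)={\cal J}(a)$, and permute the cells as in Lemma~\ref{rearr}. The formula for $\varphi_j$ means that $g_j$ a.s. takes only the values $0$ and $r_j$, and that the decreasing set $V_j=\{g_j=0\}$ has volume $r_{j-1}/r_j$. By Lemma~\ref{iso} a), the set $A_j\cap V_j$ is null. So $\bigcap_{i>j}V_i$ is a.s. contained in $A_1\cup\cdots\cup A_j$. By \eqref{harris}, its volume is at least $\prod_{i>j}r_{i-1}/r_i=r_j$. Hence
\begin{equation}\label{nested}
A_1\cup\cdots\cup A_j=\bigcap_{i>j}V_i\quad\mbox{a.s.},\qquad j\geq1 .
\end{equation}
In particular, $A_1$ is a.s. a decreasing set. Equality holds term by term in \eqref{step1}, and $g_1=a_1$ a.s., so ${\cal E}^+(1_{A_1})=\eta(a_1)$. By Prop.~\ref{void}, $A_1=\{\omega(B)=0\}$ a.s., for some $B$ with $\sigma(B)=\log(1/a_1)$.

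For $j\geq2$ let $B_j=\{x:\delta_x\notin V_j\}$. Since $V_j$ is decreasing, $V_j\subset\{\omega(B_j)=0\}$, and so $\sigma(B_j)\leq\log(r_j/r_{j-1})$. Restricting \eqref{nested} with $j=1$ to one-point configurations shows that $B=\bigcup_jB_j$ up to a $\sigma$-null set. Thus
$$
\log\frac1{a_1}=\sigma\Big(\bigcup_{j\geq2}B_j\Big)\leq\sum_{j\geq2}\sigma(B_j)\leq\sum_{j\geq2}\log\frac{r_j}{r_{j-1}}=\log\frac1{a_1}.
$$
So the $B_j$ are disjoint up to null sets, $\sigma(B_j)=\log(r_j/r_{j-1})$, and $V_j=\{\omega(B_j)=0\}$ a.s. Now \eqref{nested} is the definition of a priority partition.
\end{proof}

\begin{remark}\rm
The inequality has a functional form. Let $f_j\geq0$ satisfy $\sum_jf_j=1$, with positive non-increasing means $a_j$. Replacing $1_{A_j}$ by $f_j$ in the argument gives
$$
{\cal J}(a)\leq\sum_jE[\eta(f_j)]+\sum_j{\cal E}^+(f_j).
$$
\end{remark}

\section{Small sets of least surface measure}\label{s5}

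The inner and outer surface measures of \cite{hp} are
$$
\pi_s(\partial_{\rm in}A)=\int_A\bar K(\omega,A^c)^{1/2}\,\pi(d\omega),\qquad
\pi_s(\partial_{\rm out}A)=\pi_s(\partial_{\rm in}A^c).
$$
For $y\in[0,1]$ let
$$
Q_L(y)=(1-y)\big(1+L-e^L(1-y)\big),\qquad \Psi_0(y)=\max_{0\leq L\leq1/4}Q_L(y).
$$
The maximum is attained at $L(y)=\min(1/4,-\log(1-y))$. Hence $\Psi_0(y)=\eta(1-y)$ for $y\leq1-e^{-1/4}$, and $\Psi_0=Q_{1/4}$ beyond that point. The function $\Psi_0$ is concave and $C^1$, and it vanishes at $0$ and $1$.

\begin{theorem}\label{surf}
Every set $A$ satisfies $\sqrt2\,\pi_s(\partial_{\rm in}A)\geq\Psi_0(\pi(A))$. In particular, if $0<a=\pi(A)\leq1-e^{-1/4}$, then
$$
\pi_s(\partial_{\rm in}A)\geq\frac{1-a}{\sqrt2}\log\frac1{1-a}.
$$
For these volumes, equality holds if and only if $A=\{\omega(B)\geq1\}$ a.s. for some Borel set $B$.
\end{theorem}

By Prop.~\ref{exist}, such an extremal set exists for each attainable volume in this range.

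We compare a set with its sections, as in the inductive proofs of \cite{tal} and \cite{bg}. As in \cite{bim} and \cite{dirx}, we use the better of two bounds for a section. On the cube, one of those bounds rests on the fact that the number of neighbors is an integer. This fails for $K^+$, and we replace it by an auxiliary inequality. Put
$$
\kappa=\sqrt2-1,\qquad\Psi_1(y)=\kappa y(1-y).
$$
For $\lambda>0$ and $c\in\{0,1\}$, let
$$
n_A(\omega)=1_A(\omega)\big(K^-(A^c,\omega)+\lambda K^+(\omega,A^c)\big),\qquad
S_c(A)=E_\lambda\big[\sqrt{n_A+c}-c\big].
$$
When $\lambda=1$ we have $S_0(A)=\sqrt2\,\pi_s(\partial_{\rm in}A)$. We will show that $S_c(A)\geq\Psi_c(\pi_\lambda(A))$, first for $c=1$ and then for $c=0$.

Write
$$
A_x=\{\omega:\omega+\delta_x\in A\},\qquad y=\pi_\lambda(A),\qquad y_x=\pi_\lambda(A_x),\qquad d_x=y_x-y .
$$
Then $n_A(\omega+\delta_x)=n_{A_x}(\omega)+1_{A_x\setminus A}(\omega)$. The $\lambda$-derivative of $\sqrt{n_A+c}$ is bounded by $\sqrt{\sigma(X)/\lambda}$. So \eqref{russo} gives
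\begin{equation}\label{deriv}
\frac{\partial y}{\partial\lambda}=\int_Xd_x\,\sigma(dx),\qquad
\frac{\partial S_c(A)}{\partial\lambda}=\int_X\big(U_x+W_x-S_c(A)\big)\,\sigma(dx),
\end{equation}
where, with $1/0=\infty$,
$$
U_x=E_\lambda\Big[\sqrt{n_{A_x}+1_{A_x\setminus A}+c}-c\Big],\qquad
W_x=\int_{A\setminus A_x}\frac{d\pi_\lambda}{2\sqrt{n_A+c}} .
$$

\begin{lemma}\label{sections}
We have $U_x\geq S_c(A_x)$ and $W_x\geq0$. Moreover,
\begin{align}
U_x&\geq\sqrt{(S_c(A_x)+cd_x)^2+d_x^2}-cd_x&&\mbox{if }d_x>0,\label{up}\\
W_x&\geq\frac{d_x^2}{2(S_c(A)+c|d_x|)}&&\mbox{if }d_x<0.\label{down}
\end{align}
\end{lemma}

\begin{proof}
The first two bounds are clear. Let $C=A_x\setminus A$ and $\alpha=\pi_\lambda(C)\geq d_x$. The random vector $(\sqrt{n_{A_x}+c}-c+c1_C,\,1_C)$ has mean $(S_c(A_x)+c\alpha,\alpha)$, and its Euclidean norm has mean $U_x+c\alpha$. Jensen's inequality gives \eqref{up} with $\alpha$ in place of $d_x$. Next, let $\beta=\pi_\lambda(A\setminus A_x)\geq-d_x$. The Cauchy--Schwarz inequality on $A\setminus A_x$ gives \eqref{down} with $\beta$ in place of $|d_x|$. The two bounds are non-decreasing in $\alpha$ and in $\beta$ respectively.
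\end{proof}

\begin{lemma}\label{compare}
Fix $c\in\{0,1\}$. Suppose that
\begin{equation}\label{tangent}
U_x+W_x+m\geq\Psi_c(y)+\Psi_c'(y)d_x
\end{equation}
holds whenever $\lambda>0$, $m\geq0$, $S_c(A)\leq\Psi_c(y)$ and $S_c(A_x)\geq\Psi_c(y_x)-m$. Then $S_c(A)\geq\Psi_c(\pi_\lambda(A))$ for all $A$ and all $\lambda>0$.
\end{lemma}

\begin{proof}
Let $e_A(\lambda)=\Psi_c(y)-S_c(A)$, and let $m(\lambda)$ be the supremum of $e_A(\lambda')^+$ over all $A$ and all $\lambda'\leq\lambda$. The function $m$ is bounded and non-decreasing. By \eqref{deriv} and \eqref{tangent}, $e_A'(\lambda)\leq\sigma(X)m(\lambda)$ wherever $e_A(\lambda)\geq0$. As $\lambda\to0$, $y$ tends to $0$ or $1$, so $e_A(\lambda)^+\to0$. It follows that $m(\lambda)\leq\sigma(X)\int_0^\lambda m$. Gronwall's lemma gives $m=0$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{surf}]
We check \eqref{tangent}, writing $d=d_x$. For $d=0$ it follows from $U_x\geq S_c(A_x)$.

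\medskip\noindent{\em The case $c=1$.}
The right side of \eqref{tangent} equals $\Psi_1(y_x)+\kappa d^2$. Let $v=\max(y,y_x)$. Since $|d|\leq v\leq1$,
\begin{equation}\label{kappa}
2\kappa(\Psi_1(v)+|d|)+\kappa^2d^2\leq2\kappa v+\kappa^2(2v-v^2)\leq2\kappa+\kappa^2=1 .
\end{equation}
If $d<0$, then \eqref{down} and \eqref{kappa} give $W_x\geq\kappa d^2$, which suffices. If $d>0$, then \eqref{up} and \eqref{kappa} give
$$
U_x+m\geq\sqrt{(\Psi_1(y_x)+d)^2+d^2}-d\geq\Psi_1(y_x)+\kappa d^2 .
$$
By Lemma~\ref{compare}, $S_1(A)\geq\kappa y(1-y)$ for all $A$ and $\lambda$.

\medskip\noindent{\em The case $c=0$.}
Let $L=L(y)$. The parabola $Q_L$ lies below $\Psi_0$ and is tangent to it at $y$. So the right side of \eqref{tangent} equals $Q_L(y_x)+e^Ld^2$. We also have $e^L(1-y)\leq1$ and $e^LQ_L\leq(1+L)^2/4<1/2$. If $d<0$, then \eqref{down} gives $W_x>e^Ld^2$, and \eqref{tangent} holds strictly.

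If $d>0$, put
$$
t=e^L(1-y_x),\qquad\tau=e^Ld,\qquad Q=e^LQ_L(y_x)=t(1+L-t).
$$
Then $t+\tau\leq1$ and $Q\geq0$, and we must show that $e^L(U_x+m)\geq Q+\tau^2$. By \eqref{up}, $e^L(U_x+m)\geq\sqrt{Q^2+\tau^2}$. This suffices when $2Q+\tau^2\leq1$, which covers two cases.
\begin{description}
\item{(i)} If $t>2L$, then $2Q+\tau^2\leq2Q+(1-t)^2=1+t(2L-t)<1$.
\item{(ii)} If $\tau<t\leq2L$, then $t\leq1/2$ and $2Q+\tau^2\leq\frac52t-t^2\leq1$.
\end{description}
There remains one case.
\begin{description}
\item{(iii)} Suppose that $t\leq2L$ and $t\leq\tau\leq1-t$. For $s\geq0$ and any set $C$ we have $\sqrt{s+1_C}\geq1_C+\sqrt{s+1}-1$. Therefore $U_x\geq d+S_1(A_x)$, and the case $c=1$ gives $e^LU_x\geq\tau+\kappa ty_x$. As $\tau-\tau^2\geq t-t^2$,
$$
e^LU_x-Q-\tau^2\geq t(\kappa y_x-L).
$$
Here $y_x\geq1-2Le^{-L}\geq1-e^{-1/4}/2>0.61$, so $\kappa y_x>0.252>L$.
\end{description}
This proves \eqref{tangent}, and Lemma~\ref{compare} gives the inequality of the theorem.

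\medskip\noindent{\em Equality.}
If $A=\{\omega(B)\geq1\}$, then $n_A=1_{\{\omega(B)=1\}}$, and $S_0(A)=\eta(1-a)$ at $\lambda=1$.

Conversely, assume equality with $0<a\leq1-e^{-1/4}$. Then $e_A\leq0$ and $e_A(1)=0$, so $e_A'(1)=0$. By \eqref{deriv}, Relation \eqref{tangent} with $\lambda=1$ and $m=0$ is an equality for $\sigma$-a.e. $x$. For such $x$, the case $d_x<0$ is excluded. If $d_x>0$, then $t+\tau=1$, so (ii) cannot occur. The inequality is strict in case (i), and also in case (iii) unless $t=0$. Hence $y_x=1$. If $d_x=0$, then $W_x=0$, and so $A_x=A$ a.s.

Let $B=\{x:y_x=1\}$. By \eqref{mecke}, $E[1_{A^c}\,\omega(B)]=0$, so $A$ a.s. contains $\{\omega(B)\geq1\}$. For a.e. $x\notin B$ we have $A_x=A$ a.s. By induction on the number of points in \eqref{poisson}, it follows that $1_A=1_A(0)$ a.s. on $\{\omega(B)=0\}$. This constant is $0$, because $a<1$.
\end{proof}

\begin{remark}\rm
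Some restriction on the volume is necessary. Suppose that $\sigma(X)$ is large, and take $A=\{\omega(B)\leq k\}$, with $s=\sigma(B)$ chosen so that $\pi(A)=3/4$. Then $S_0(A)=\sqrt s\,e^{-s}s^k/k!$. By the local limit theorem, this tends as $k\to\infty$ to the value $0.317\ldots$ of the Gaussian isoperimetric function at $3/4$. The limit is smaller than $\eta(1/4)=0.346\ldots$. We do not know the largest volume up to which the sets $\{\omega(B)\geq1\}$ are extremal for all intensities.
\end{remark}

\section{Isoperimetric constants}\label{s6}

The constants $h_1$ and $h_2^\pm$ of Sect.~6 of \cite{hp} are the following infima over sets with $0<\pi(A)<1/2$:
$$
h_1=\inf\frac{\Per(A^c,A)}{\pi(A)},\qquad
h_2^+=\inf\frac{\pi_s(\partial_{\rm in}A)}{\pi(A)},\qquad
h_2^-=\inf\frac{\pi_s(\partial_{\rm out}A)}{\pi(A)} .
$$
The estimates given there include $1/2\leq h_1\leq4+4\sqrt{\sigma(X)}$.

\begin{corollary}
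With $s=\min(\sigma(X),\log2)$ we have $h_1=s/(e^s-1)$. In particular, $h_1=\log2$ when $\sigma(X)\geq\log2$. Moreover,
$$
0.429<\frac{5-2e^{1/4}}{4\sqrt2}\leq h_2^\pm\leq\frac{\log2}{\sqrt2}<0.491 ,
$$
where the lower bound holds for every $\sigma$, and the upper bound when $\sigma(X)>\log2$.
\end{corollary}

\begin{proof}
Write $\pi(A)=1-e^{-u}$, with $0<u<\log2$. By Prop.~\ref{exist}, this volume is attainable if and only if $u\leq\sigma(X)$. By Th.~\ref{main}, the least ratio at this volume is $u/(e^u-1)$, which decreases with $u$. This gives $h_1$.

By concavity, both $\Psi_0(a)/a$ and $\Psi_0(1-a)/a$ are at least $2\Psi_0(1/2)=(5-2e^{1/4})/4$ for $0<a<1/2$. The lower bound on $h_2^\pm$ thus follows from Th.~\ref{surf}. For the upper bound, use the sets $\{\omega(B)\geq1\}$ and $\{\omega(B)=0\}$, with $\sigma(B)$ tending to $\log2$ from below and from above respectively.
\end{proof}

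For cells of equal volume, Th.~\ref{main} takes the following form.

\begin{corollary}
Let $F:\Omega\to\{1,\ldots,q\}$ be uniformly distributed under $\pi$. Then
$$
E\big[\#\{x\in\omega:\ F(\omega-\delta_x)\neq F(\omega)\}\big]\geq\frac1q\log\frac{q^q}{q!}.
$$
Equality holds if and only if, after a permutation of its values,
$$
F(\omega)=\max\big(\{1\}\cup\{j:\omega(B_j)\geq1\}\big)\quad\mbox{a.s.}
$$
for disjoint sets $B_2,\ldots,B_q$ with $\sigma(B_j)=\log(j/(j-1))$.
\end{corollary}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{iso}]
Let $g$ be the projection of $f$ on the $L^2$ closure of the convex cone of bounded increasing functions. Truncating a function to $[0,1]$ does not increase its distance to $f$. So $g$ is the a.s. limit of a sequence of increasing functions with values in $[0,1]$, and their upper limit is an increasing version of $g$. For every bounded increasing $G$,
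\begin{equation}\label{vi}
E[(f-g)(G-g)]\leq0 .
\end{equation}

a) If $\psi$ is $1$-Lipschitz, then $g+\psi(g)$ and $g-\psi(g)$ are increasing. So \eqref{vi} gives $E[(f-g)\psi(g)]=0$, which means that $E[f\mid g]=g$. In particular $E[g]=E[f]$, and \eqref{vi} becomes $E[fG]\leq E[gG]$.

b) We use the argument of \cite{ct}. Let $\tilde g=\Pi\tilde f$ and $u=(g-\tilde g)^+$. The functions $g-u=\min(g,\tilde g)$ and $\tilde g+u=\max(g,\tilde g)$ are increasing. So \eqref{vi} gives $E[(f-g)u]\geq0\geq E[(\tilde f-\tilde g)u]$, and hence $E[u^2]\leq E[(f-\tilde f)u]$. This shows that $\Pi$ preserves the pointwise order. Consequently $\max(g,\tilde g)\leq\Pi\max(f,\tilde f)$. Take expectations and subtract $E[\tilde g]=E[\tilde f]$.

c) By a), $E[g-f\log g]=E[f]+E[\eta(g)]$. Let $G$ be increasing with values in $[0,1]$, and put $G_\varepsilon=\max(G,\varepsilon)$ for $0<\varepsilon<1$. Then $\log G_\varepsilon$ is bounded and increasing, so
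$$
\varepsilon+E[G-f\log G]\geq E[G_\varepsilon-f\log G_\varepsilon]\geq E[G_\varepsilon-g\log G_\varepsilon]\geq E[g-g\log g].
$$
The last step holds because $t\mapsto t-g\log t$ is smallest at $t=g$. Let $\varepsilon\to0$.
\end{proof}

\end{document}
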